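\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\V}[1]{\bm{#1}}
\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of Throughput Optimality for Data-Intensive Service Control with Cumulative Hop Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-intensive services combine a user's {\em live} data with cached {\em static} objects, so an edge network must bring two streams to one server before processing can begin. The DI-DCNC policy of Cai, Llorca, Tulino and Molisch routes requests by virtual queue lengths and serves packets in order of hop count. In this paper, we give a short, self-contained proof of their theorem that the policy is rate stable throughout the network stability region. Their conference paper leaves open how hop counts combine when streams merge. We take the counts to be {\em cumulative}, that is, increasing along every dependency, as they are when a pair carries on the maximum or the sum of the counts of its packets. The proof is deterministic: a summation by parts bounds the virtual queues, and a one-slot comparison bounds all actual queues in terms of them. It covers the boundary of the region and needs only convergent time averages of the arrivals. We also show that the condition on hop counts cannot be omitted. If a pair is ranked by its live packet alone, as in the long version of their paper, the backlog can grow linearly at an interior arrival vector.
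\end{abstract}

\section{Introduction}

Applications such as augmented reality produce their output from two kinds of input: a live stream supplied by the user, and static objects drawn from databases cached in the network. Delivering such a service over an edge cloud involves choosing a server, a cache and several paths for every request. It also involves synchronization, since a packet that reaches the server must wait for its partners.

One line of work controls such networks through {\em virtual queues}, which are charged with the entire load of a request as soon as it arrives. Sinha and Modiano \cite{umw} combined minimum-weight routing on these queues with extended nearest-to-origin (ENTO) scheduling, and Zhang et al.\ \cite{ucnc} carried the method over to service chains. Cai et al.\ \cite{source} added static inputs and obtained the {\em data-intensive dynamic cloud network control} (DI-DCNC) policy. Their main result, \cite[Theorem~2]{source}, asserts that it is rate stable for every arrival vector in the stability region; the proof is deferred to a long version \cite{long}. Recently, Li et al.\ \cite{dag} treated general acyclic services over wireless networks.

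The established argument, as outlined in \cite{umw,dag}, has several stages. The stability region is described by a linear program, which supplies a randomized policy with slack. A drift comparison with that policy gives strong stability of the virtual queues, and this is converted into almost sure rate stability. A load bound on every time interval follows, and is fed into a busy-period analysis of nearest-to-origin scheduling that goes back to Gamarnik \cite{gamarnik}. When streams merge, a further tracing argument bounds the packets waiting for their partners \cite{dag}.

This paper replaces these stages with three elementary steps. First, pricing the resources turns membership in the stability region into one inequality. Second, that inequality and a summation by parts show that the virtual queues grow sublinearly. Third, we track all unfinished work, {\em whether or not it has reached its server}. This work has the same arrivals as the virtual queue, so the two can be compared one slot at a time, and waiting packets need no separate treatment. No randomized policy, slack, expected drift, interval bound or busy period appears. The only outside result used for the main theorem is the strong law of large numbers.

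Several ingredients are borrowed. The quadratic Lyapunov function comes from \cite{tassiulas}, and the price inequality is the usual dual condition for multicommodity flows \cite{onaga}. The induction on hop count follows \cite{gamarnik,umw}, and charging blocked work to unfinished work upstream is close to the tracing in \cite{dag}. Sample-path guarantees for max-weight policies are also known, through fluid limits \cite{daiprab} and through multi-slot drift \cite{neely}.

One point of interpretation affects the truth of the theorem. The scheduling rule in \cite{source} does not say what hop count a merged pair has. We prove the theorem for cumulative counts (Section~\ref{sec:ento}). The long version gives a pair the count of its live packet \cite[Section~4.3]{long}. We do not prove the theorem for that rule, because it is then false.

Our contributions are the following:
\begin{itemize}
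\item We prove that DI-DCNC with cumulative hop counts is rate stable on the whole stability region, including its boundary, for any arrivals with convergent time averages.
\item We recover the characterization of the stability region from the same argument.
\item We give a two-client network in which the live-packet rule is unstable at an interior point, and a simple repair of that rule.
\end{itemize}

\section{System Model}

\subsection{Network Model}

We use the model of \cite{source}. The network is a finite directed graph $(\Set{V},\Set{E})$ that operates in slots $t=0,1,\dots$ and starts empty. Node $i$ can execute $C_i>0$ instructions per slot, and link $(i,j)$ can carry $C_{ij}>0$ packets per slot. We call nodes and links {\em resources}, index both by $e$, and let $m=|\Set{V}|+|\Set{E}|$. Each database is cached at a fixed set of nodes.

\subsection{Service and Client Model}

There are finitely many clients $c$, each with a source, a destination and a service. A {\em request} consists of one live packet, which appears at the source, and $\zeta$ static packets, which are copied on its arrival from a cache of the required database. Together they form a {\em pair}. Processing the pair at a node takes $r$ instructions and yields $\xi$ output packets, which must reach the destination. The parameters $\zeta,r,\xi$ depend on the client. A fractional value of $\zeta$ or $\xi$ is realized by one shorter packet.

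Client $c$ issues $a^{(c)}(t)$ requests in slot $t$. In \cite{source} these numbers are bounded and i.i.d.\ over time, with mean $\lambda^{(c)}$. We assume only what the strong law of large numbers then gives: almost surely, for every $c$,
\begin{align}\label{eq:lln}
S_c(t)\triangleq\sum_{\tau<t}\big(a^{(c)}(\tau)-\lambda^{(c)}\big)=o(t).
\end{align}

\subsection{Queuing System}

Each link has a transmission queue. Each node has a processing queue for complete pairs and a waiting queue for incomplete ones. Arrivals and completed work of slot $t$ become available at the start of slot $t+1$.

Let $R(t)$ be the number of packets in all these {\em actual} queues at the start of slot $t$, and let $N(t)$ be the number of undelivered requests. The actual queues are {\em rate stable} if $R(t)/t\to0$ almost surely. An undelivered request holds at least one packet and at most a fixed number of them, so this is equivalent to $N(t)/t\to0$.

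\section{Policy Space and Network Stability Region}

\subsection{Routes and Operations}

A {\em star route} (STAR) $\sigma$ consists of a processing node $p$ and three acyclic paths: a live path from the source to $p$, a static path from a cache to $p$, and an output path from $p$ to the destination. Client $c$ has a finite set $\Set{F}_c$ of STARs, which we take to be nonempty. In \cite{source}, a STAR is drawn in an {\em augmented layered graph} (ALG). It has one edge for each link of each path, one edge for copying the static packets, and two edges by which the inputs enter processing.

We measure work in slots. The load vector $\V{\ell}^{(c,\sigma)}\in\mathbb{R}_+^m$ of one request has entry $r/C_p$ at $p$, zero at other nodes, and entry
\begin{align*}
\ell^{(c,\sigma)}_e=\frac{\V{1}_{\{e\in\text{live}\}}+\zeta\,\V{1}_{\{e\in\text{static}\}}+\xi\,\V{1}_{\{e\in\text{output}\}}}{C_e}
\end{align*}
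at a link $e$, where the indicators refer to the three paths.

Once routed, a request is a finite set of {\em operations}. Each is either the passage of one packet over one link or the processing of the pair. Steps that use no resource, such as copying, are instantaneous and are not operations. A transmission {\em depends} on the earlier hops of the same packet, processing depends on all hops of its inputs, and output hops depend on the processing and on everything before it. An operation is {\em ready} in a slot if all operations on which it depends were finished before that slot.

The durations of the operations of a request at resource $e$ add up to $\ell_e^{(c,\sigma)}$. Since there are finitely many routes, there are constants $w,W>0$ such that every operation lasts at least $w$ and every request has total duration at most $W$.

\subsection{Policy Space}

A policy selects a processing node, a cache and routes for each request, and schedules work within the capacities. Its routes need not be acyclic. The {\em stability region} $\Lambda$ is the set of arrival vectors $\V{\lambda}=(\lambda^{(c)})_c$ for which some policy is rate stable.

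\subsection{Network Stability Region}

For a vector of prices $\V{q}\in\mathbb{R}_+^m$, the cost of the cheapest STAR of client $c$ is
\begin{align*}
f_c(\V{q})\triangleq\min_{\sigma\in\Set{F}_c}\ip{\V{q}}{\V{\ell}^{(c,\sigma)}}.
\end{align*}
We write $\V{1}$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

\begin{theorem}\label{thm:region}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\V{\lambda}\in\Lambda$.
\item[(ii)] For every $\V{q}\in\mathbb{R}_+^m$,
\begin{align}\label{eq:price}
\sum\nolimits_c\lambda^{(c)}f_c(\V{q})\le\ip{\V{q}}{\V{1}}.
\end{align}
\item[(iii)] There are probability distributions $\mathbb{P}_c$ on $\Set{F}_c$ such that $\sum_{c,\sigma}\lambda^{(c)}\mathbb{P}_c(\sigma)\V{\ell}^{(c,\sigma)}\le\V{1}$ entrywise.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i)$\Rightarrow$(ii). Take a rate stable policy and a sample path on which \eqref{eq:lln} holds and $N(t)=o(t)$. Charge $q_e$ per slot of work at resource $e$. The total charge by time $t$ is at most $t\ip{\V{q}}{\V{1}}$. A delivered request of client $c$ has paid at least $f_c(\V{q})$: each of its packets paid at least the cost of a cheapest path to or from its processing node, and these cheapest paths form a STAR.\footnote{If a policy splits a request among processing nodes, the same bound applies to each part in proportion to its size.} Client $c$ has $\lambda^{(c)}t-o(t)$ delivered requests by time $t$. Dividing by $t$ gives \eqref{eq:price}.

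(ii)$\Rightarrow$(i) is contained in Theorem~\ref{thm:main} below.

(ii)$\Leftrightarrow$(iii). The vectors that dominate $\sum_{c,\sigma}\lambda^{(c)}\mathbb{P}_c(\sigma)\V{\ell}^{(c,\sigma)}$ for some choice of the $\mathbb{P}_c$ form a closed, convex, upward-closed set. For $\V{q}\ge0$, the minimum of $\ip{\V{q}}{\cdot}$ on this set is the left side of \eqref{eq:price}. By the separating hyperplane theorem, the set contains $\V{1}$ exactly when (ii) holds.
\end{IEEEproof}

Condition (iii) is that of \cite[Theorem~1]{source}. It describes $\Lambda$ itself, including the boundary. The main theorem uses only the implication (i)$\Rightarrow$(ii).

\section{The DI-DCNC Algorithm and Its Stability}

\subsection{Virtual System}

Let $x_e(t)$ be the total duration of the operations assigned to resource $e$ by the requests of slot $t$. The normalized virtual queues of \cite{source} start from $\V{Q}(0)=\V{0}$ and obey
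\begin{align}\label{eq:virtual}
Q_e(t+1)=\big[Q_e(t)+x_e(t)-1\big]^+.
\end{align}

\subsection{Virtual Network Decisions}

\underline{\bf Route Selection:} The requests of client $c$ in slot $t$ take a STAR that minimizes $\ip{\V{Q}(t)}{\V{\ell}^{(c,\sigma)}}$. Ties are broken arbitrarily.

This inner product is the STAR weight of \cite{source}. The rule gives
\begin{align}\label{eq:greedy}
\ip{\V{Q}(t)}{\V{x}(t)}=\sum\nolimits_c a^{(c)}(t)f_c(\V{Q}(t)).
\end{align}

\begin{lemma}\label{lem:virtual}
If \eqref{eq:lln} and \eqref{eq:price} hold, then $\|\V{Q}(T)\|=o(T)$ under this route selection.
\end{lemma}

\begin{IEEEproof}
Put $d(t)=\|\V{x}(t)-\V{1}\|$ and $g_c(t)=f_c(\V{Q}(t))$. Squaring \eqref{eq:virtual}, and then using \eqref{eq:greedy} and \eqref{eq:price}, we get
\begin{align*}
&\|\V{Q}(t+1)\|^2-\|\V{Q}(t)\|^2\\
&\qquad\le d(t)^2+2\ip{\V{Q}(t)}{\V{x}(t)-\V{1}}\\
&\qquad\le d(t)^2+2\sum\nolimits_c\big(a^{(c)}(t)-\lambda^{(c)}\big)g_c(t).
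\end{align*}
Since $g_c(0)=0$, summation by parts gives
\begin{align*}
&\sum_{t<T}\big(a^{(c)}(t)-\lambda^{(c)}\big)g_c(t)\\
&\qquad=\sum_{t<T}\big(S_c(T)-S_c(t+1)\big)\big(g_c(t+1)-g_c(t)\big).
\end{align*}
The function $f_c$ is a minimum of $W$-Lipschitz functions, and $\|\V{Q}(t+1)-\V{Q}(t)\|\le d(t)$. Hence $|g_c(t+1)-g_c(t)|\le Wd(t)$, and
\begin{align*}
\|\V{Q}(T)\|^2\le\Big(\max_{t<T}d(t)+4W\sum_c\max_{t\le T}|S_c(t)|\Big)\sum_{t<T}d(t).
\end{align*}
Now $d(t)\le\sqrt{m}+W\sum_c a^{(c)}(t)$, and \eqref{eq:lln} implies $a^{(c)}(t)=o(t)$. So the first factor is $o(T)$ and the second is $O(T)$.
\end{IEEEproof}

\subsection{Actual Network Decisions}\label{sec:ento}

The {\em hop count} of an operation is the number of ALG edges already crossed by the packet or pair that it serves.

\underline{\bf Packet Scheduling (ENTO):} In each slot, each resource works through its ready operations in increasing order of hop count, until the slot ends or none is left.

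An operation cut off by the end of a slot keeps its progress, and is resumed before others of the same count.\footnote{Carrying progress over is implicit in \cite{source}, where all capacity counts as usable even if $r$ does not divide $C_i$.} All other ties are broken arbitrarily.

We call the counts {\em cumulative} if they lie in $\{0,\dots,H-1\}$ for some constant $H$, and
\begin{equation}\label{eq:cumulative}
\parbox{0.8\columnwidth}{\em every operation has a larger count than each operation on which it depends.}
\end{equation}
This holds if a pair takes the maximum, or the sum, of its live and static counts, and the output packets continue counting from there.

The next lemma is valid for every arrival sequence and every way of selecting STARs.

\begin{lemma}\label{lem:actual}
Under ENTO with cumulative hop counts, there is a constant $K=K(m,H,w,W)$ such that, for all $T$,
\begin{align*}
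N(T)\le K(1+Q^\star),\quad\text{where } Q^\star=\max_{t\le T}\max_e Q_e(t).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $n_k$ be the maximum over $t\le T$ of the number of unfinished operations with count less than $k$, ready or not. Then $n_0=0$ and $N(T)\le n_H$.

Fix $k$ and a resource $e$. Consider the operations assigned to $e$ that have count at most $k$, ready or not, and let $U(t)$ be their total remaining duration at the start of slot $t$. We claim that
\begin{align}\label{eq:compare}
U(t)\le Q_e(t)+1+Wn_k\qquad(t\le T).
\end{align}
This is true at $t=0$. To pass from $t$ to $t+1$, note that $x_e(t)-1\le Q_e(t+1)-Q_e(t)$ and $x_e(t)\le Q_e(t+1)+1$, by \eqref{eq:virtual}. There are two cases.
\begin{itemize}
\item If $e$ spends all of slot $t$ on these operations, then $U(t+1)-U(t)\le x_e(t)-1$, and the first inequality preserves \eqref{eq:compare}.
\item Otherwise, $e$ finishes all of them that are ready. By \eqref{eq:cumulative}, each of the others belongs to a request that had an unfinished operation of count less than $k$ at the start of the slot. There are at most $n_k$ such requests. Hence $U(t+1)\le Wn_k+x_e(t)$, and the second inequality gives \eqref{eq:compare}.
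\end{itemize}
At most $H$ operations at $e$ are partly served, one for each count. Every other unfinished operation has remaining duration at least $w$. Summing over the resources,
\begin{align*}
n_{k+1}\le m\Big(H+\frac{Q^\star+1+Wn_k}{w}\Big).
\end{align*}
Applying this for $k=0,\dots,H-1$ gives $n_H\le K(1+Q^\star)$.
\end{IEEEproof}

\subsection{Performance Analysis}

DI-DCNC consists of the route selection and packet scheduling above, together with the update \eqref{eq:virtual}.

\begin{theorem}\label{thm:main}
DI-DCNC with cumulative hop counts keeps the actual queues rate stable for every $\V{\lambda}\in\Lambda$. More precisely, if $\V{\lambda}$ satisfies \eqref{eq:price} for all $\V{q}\ge0$, then $R(T)/T\to0$ on every arrival sequence that satisfies \eqref{eq:lln}.
\end{theorem}

\begin{IEEEproof}
Every $\V{\lambda}\in\Lambda$ satisfies \eqref{eq:price}, by the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:region}. By Lemma~\ref{lem:virtual}, $\|\V{Q}(T)\|=o(T)$, and so its running maximum is also $o(T)$. By Lemma~\ref{lem:actual}, $N(T)=o(T)$, and hence $R(T)=o(T)$.
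\end{IEEEproof}

\section{Extensions to Services with Several Functions}

Suppose that a service has several functions and inputs with acyclic dependencies, and that each function of a request is executed at a single node. A route now specifies a node for each function, a cache for each static input, and an acyclic path for each stream.

Lemmas~\ref{lem:virtual} and~\ref{lem:actual} do not use the shape of a STAR. They use only that there are finitely many routes, each a finite set of operations with dependencies. The pricing argument is also unchanged: keep the processing nodes of a delivered request, and replace the path of each stream by a cheapest one. Both theorems therefore hold for these services, provided that the policy selects a route of exactly minimum weight and the hop counts are cumulative.

\section{A Counterexample for the Live-Packet Rule}

Under the rule of \cite[Section~4.3]{long}, a pair has the count of its live packet. It can then have a smaller count than the static hops on which it depends, which violates \eqref{eq:cumulative}. We show that this can destroy stability. The example adapts the priority pattern of Rybko and Stolyar \cite{rybko} and the virtual-station argument of Dai and Vande Vate \cite{daivv}. It is not needed for the proof of Theorem~\ref{thm:main}.

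\begin{proposition}\label{prop:counter}
Let a pair have the count of its live packet. Let an output packet have any count that does not exceed the total number of ALG edges crossed by it and its inputs. Then there is a network with two clients and Bernoulli arrivals, with $\V{\lambda}$ interior to $\Lambda$, in which $\liminf_{t}R(t)/t>0$ almost surely under ENTO, however the STARs are selected.
\end{proposition}

\begin{IEEEproof}
Take a directed triangle $p\to u\to v\to p$, a further node $s$ with a link $(s,p)$, and a directed path of six links that leads through new nodes from a new node $z$ to $u$. Set $C_p=2$ and $C_{uv}=3$. All other nodes have capacity $0.01$. All other links have capacity $200$, so no packet will be delayed at them. The clients are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|ccc|c}\hline
Client & Source & Dest. & Cache & $\zeta$ & $r$ & $\xi$ & $\lambda^{(c)}$\\ \hline
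1 & $p$ & $p$ & $z$ & $200$ & $200$ & $1$ & $0.0045$\\
2 & $s$ & $v$ & $p$ & $1$ & $1$ & $2$ & $0.9$\\ \hline
\end{tabular}
\end{center}
Processing everything at $p$ places load $1.8<2$ on $p$ and $2.7<3$ on $(u,v)$, and leaves slack elsewhere. By Theorem~\ref{thm:region}, $\V{\lambda}$ is interior to $\Lambda$.

At $p$, pairs of client 1 have count $0$ and pairs of client 2 have count $1$. Call a slot {\em blocked} if $p$ works on client 1 in it. Each pair of client 1 takes exactly $100$ slots, so $p$ does nothing else in a blocked slot. Call an output packet of client 2 {\em marked} if it is produced at $p$. At $(u,v)$, marked packets have count at most $5$, and static packets of client 1 have count at least $6$.

Consider a maximal run of blocked slots, starting at slot $\tau$. A pair of client 1 has just become ready, so its last static packet crossed $(u,v)$ in slot $\tau-2$. By priority, all marked packets ready at that link had crossed by the end of that slot. These include all marked packets produced up to slot $\tau-4$. None is produced during the run. Those that cross $(u,v)$ during the run were therefore produced in slots $\tau-3$, $\tau-2$ or $\tau-1$, and there are at most $12$ of them.

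Up to time $t$, let $B(t)$ count the blocked slots, $D(t)$ the delivered marked packets, and $A(t)$ the arrivals of client 1. Each run starts with a different request of client 1, so
\begin{align}\label{eq:station}
D(t)\le3\big(t-B(t)\big)+12A(t).
\end{align}

Take a sample path that satisfies \eqref{eq:lln}, and suppose that $N(t)=o(t)$ along some sequence of times. At those times, the delivered requests of each client account for $0.9t-o(t)$ instructions. The only possible processing nodes besides $p$ are $u$ and $v$, which together execute at most $0.02t$ instructions. Thus $B(t)\ge0.44t-o(t)$ and $D(t)\ge1.76t-o(t)$. Dividing \eqref{eq:station} by $t$ gives
\begin{align*}
1.76\le3\cdot0.56+12\cdot0.0045=1.734,
\end{align*}
a contradiction.
\end{IEEEproof}

The live-packet rule can be repaired by starting the counter of each live packet at $|\Set{V}|$ instead of $0$, and letting output packets continue it. Static hops have counts below $|\Set{V}|$, so \eqref{eq:cumulative} holds and Theorem~\ref{thm:main} applies.

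\section{Conclusions}

We proved that DI-DCNC with cumulative hop counts is rate stable on the entire stability region, using a price inequality, a summation by parts and a one-slot comparison. The argument is deterministic and treats transmission, processing and waiting queues together. It uses the condition on hop counts at one point, to charge blocked work to unfinished operations of smaller count. When pairs are ranked by their live packets alone, that step fails, and the policy can be unstable inside the region.

\begin{thebibliography}{12}

\bibitem{umw}
A.~Sinha and E.~Modiano, ``Optimal control for generalized network-flow problems,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~1, 2018. arXiv:1611.08641.

\bibitem{ucnc}
J.~Zhang, A.~Sinha, J.~Llorca, A.~Tulino, and E.~Modiano, ``Optimal control of distributed computing networks with mixed-cast traffic flows,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, no.~4, 2021. arXiv:1805.10527.

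\bibitem{source}
Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Dynamic control of data-intensive services over edge computing networks,'' arXiv:2205.14735, 2022.

\bibitem{long}
Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Joint compute-caching-communication control for online data-intensive service delivery,'' arXiv:2205.01944, 2022.

\bibitem{dag}
P.~Li, J.~Zhang, J.~Llorca, X.~Fu, X.~Cheng, and C.~Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.

\bibitem{gamarnik}
D.~Gamarnik, ``Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks,'' \emph{SIAM J. Comput.}, vol.~32, no.~2, 2003.

\bibitem{tassiulas}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

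\bibitem{onaga}
K.~Onaga and O.~Kakusho, ``On feasibility conditions of multicommodity flows in networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~18, no.~4, 1971.

\bibitem{daiprab}
J.~G. Dai and B.~Prabhakar, ``The throughput of data switches with and without speedup,'' in \emph{Proc. IEEE INFOCOM}, 2000.

\bibitem{neely}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{rybko}
A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Probl. Inf. Transm.}, vol.~28, no.~3, 1992.

\bibitem{daivv}
J.~G. Dai and J.~H. Vande~Vate, ``The stability of two-station multitype fluid networks,'' \emph{Oper. Res.}, vol.~48, no.~5, 2000.

\end{thebibliography}

\end{document}
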